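\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{The Price of Reweighting in Estimating the Central Mean Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
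When the covariate law is known, the central mean subspace of a multi-index model can be estimated at rate $n^{-1/2}$ by reweighting the sample to a Gaussian. The prefactor involves a moment $K$ of the $d$-dimensional density ratio, which is typically exponential in $d$. We show that this cost is unavoidable, even if every low-dimensional marginal of the design is within $\eta$ of Gaussian. For bounded links the minimax error is of exact order $\sqrt{d/n}+\min\{\eta,\sqrt{Kd/n}\}$, so it is optimal either to ignore the design or to reweight it completely. For $\alpha$-H\"older links the second term disappears statistically but survives computationally: statistical query estimators face an error floor $\eta^{1/(1-\alpha)}$, sharp up to logarithms, which vanishes for Lipschitz links.
\end{abstract}

\section{Introduction}

Let $(X,Y)\in\R^d\times\R$ follow a \emph{multi-index model},
\[
g(x):=\E[Y\mid X=x]=f(U^\T x),
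\]
where the link $f$ and the matrix $U\in\R^{d\times k}$, which has orthonormal columns, are unknown. We ask how accurately the \emph{central mean subspace} $\U=\col(U)$ can be estimated from $n$ independent observations when the law $P$ of $X$ is known.

Yuan, Xu, Kpotufe and Hsu \cite{YXKH} obtained an error of order $C_d\,n^{-1/2}$ in this setting, with no quantitative smoothness condition on $f$. Their estimator reweights the sample from $P$ to the Gaussian law $\gamma$ and then applies Stein's lemma. As a result, $C_d$ contains a power of a moment $K$ of the density ratio $d\gamma/dP$. This moment multiplies across independent coordinates. It is exponential in $d$ already for $P=\mathcal N(0,1.01I_d)$, and the polynomial prefactor computed in \cite{YXKH} concerns $P=\gamma$.

There are two reasons to suspect that the dependence on $K$ could be removed.
\begin{itemize}
\item Any two candidate regression functions depend on $X$ through one $2k$-dimensional projection. To decide between them, it is enough to reweight that projection.
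\item Low-dimensional projections are often nearly Gaussian when the full law is not. This is a classical justification for applying Gaussian methods to non-Gaussian data \cite{DF,HL}.
\end{itemize}

Our main result shows that the dependence cannot be removed. We let the estimator know $P$, and we assume that \emph{all} low-dimensional marginals of $P$ are nearly Gaussian. The minimax error still depends on $K$, and we determine it up to constants. We then describe how smoothness of the link turns this statistical obstruction into a computational one, and eventually removes it.

\subsection{Prior Theoretical Works}

\paragraph{Known designs}
Brillinger \cite{Br} observed that $\E[YX]$ is parallel to the index under a Gaussian design. Score-based methods \cite{Yang,Tian} extend this idea to other smooth densities; see \cite{BH} for a survey. The closest work to ours is \cite{YXKH}. In our notation, the $n^{-1/2}$ term of its bound is proportional to $K^{2/3}\lambda^{-1}\sqrt{d/n}$, where $\lambda$ is the signal strength. That bound also covers unbounded links. Minimax lower bounds for subspace estimation under Gaussian designs appear in \cite{LLHL,HTL}; they do not involve $K$.

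\paragraph{Nearly Gaussian designs}
Hall and Li \cite{HL} showed that the linearity condition of inverse regression holds approximately in most directions. For linear estimators, \cite{ALPV,GW} give error bounds with an additive non-Gaussianity term that does not decay with $n$. Bruna, Pillaud-Vivien and Zweig \cite{BPZ} analyze gradient descent, for a known regular link, when the design is close to Gaussian in a projected Wasserstein distance. These results concern particular methods. We know of no earlier result showing that such a term is needed by all estimators when the design is known.

\paragraph{Reweighting}
Robins and Ritov \cite{RR} explained why known weights are indispensable when no smoothness is available. Under covariate shift, a likelihood ratio bounded by $K$ can reduce the effective sample size to $n/K$ \cite{MPW}. The usual reason is that the design rarely visits the region that matters. This cannot happen here, because every relevant marginal is close to Gaussian. In the opposite direction, Oh \cite{Oh} gives examples in which smooth finite-index maps are predicted at the usual rate although the source and target laws are mutually singular.

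\paragraph{Computational lower bounds}
Statistical query (SQ) lower bounds \cite{Kearns,FGRVX} for Gaussian and spherical index models use links whose low-order harmonics vanish \cite{DLS,DPLB,LM}. Rapidly oscillating links are hard for a related reason \cite{Shamir,SZB}. In those examples it is already hard to find a rough estimate. Our hard link is uniformly close to $\frac14\sin$, so a rough estimate is easy to find, and the difficulty lies in refining it.

\begin{table}[ht]
\centering\small
\caption{Error in excess of $\sqrt{d/n}$ for known designs with nearly Gaussian marginals, at constant signal strength. The last two rows ignore logarithms. For the entry marked $*$, our lower bound has $\sqrt{K/n}$ in place of $\sqrt{Kd/n}$.}
\label{tab}
\medskip
\begin{tabular}{lccl}
\bf Link & \bf All Estimators & \bf SQ Estimators & \bf Results\\\hline
Bounded & $\min\{\eta,\sqrt{Kd/n}\}$ & attain the same rate & \ref{thm:main}\\
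$\alpha$-H\"older, $\alpha<1$ & $0$ & $\min\{\eta^{1/(1-\alpha)},\sqrt{Kd/n}\}^{*}$ & \ref{prop:search}, \ref{prop:refine}, \ref{thm:sq}\\
Lipschitz & $0$ & $0$ & \ref{prop:refine}\\\hline
\end{tabular}
\end{table}

\subsection{Detailed Contributions}

Table~\ref{tab} summarizes the results. Theorem~\ref{thm:main} gives the minimax error for bounded links, simultaneously in $n$, $d$, $K$, $\eta$ and $\lambda$. The lower bound uses a Riesz product \cite{Zyg} with a very large number of generic frequencies. Each low-dimensional marginal sees only a few of them. Together, they let an oscillating link imitate a regression function with a different index.

Theorem~\ref{thm:sq} gives an SQ lower bound for H\"older links. A Riesz product would need frequencies that are too large for this purpose. We instead hide a random low-rank matrix over a finite field in the fine digits of the covariates. This produces exponentially many biased but pairwise independent phases.

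The upper bounds combine the smoothed gradients of \cite{YXKH} with familiar devices: pairwise comparisons over a net \cite{Birge}, partialling out \cite{Robinson}, and iterative refinement of the subspace \cite{HJPS}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} defines the models and designs. Section~\ref{sec:results} states the results, and Section~\ref{sec:analysis} proves them. The lemmas that verify the two constructions are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\gamma$ for the standard Gaussian law, or its density, in any dimension. The $L^p(\gamma)$ norm is $\|\cdot\|_p$, and $|\cdot|$ is the Euclidean or Frobenius norm. For a subspace $W$, let $\Pi_W$ be the orthogonal projection onto $W$, and $\Pi_W^\perp=I-\Pi_W$. For subspaces of equal dimension,
\[
\dist(V,W):=\|\Pi_W^\perp\Pi_V\|_{\op}=\|\Pi_V-\Pi_W\|_{\op}.
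\]
This metric is equivalent, up to absolute constants, to the loss in \cite{YXKH}. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. Throughout, $d>k$ and $n\ge2$.

\subsection{Smoothed Gradients}

Fix $0<\sigma^2\le1/(10d)$; the scale $\sigma^2\asymp1/d$ is the one recommended in \cite{YXKH}. Put
\[
\phi_\theta(x):=(x-\theta)e^{\theta^\T x-|\theta|^2/2},\qquad
\beta(\theta):=\E_\gamma[g\phi_\theta],\qquad
\overline M:=\E_{\theta\sim\mathcal N(0,\sigma^2I_d)}[\beta(\theta)\beta(\theta)^\T].
\]
Then $\beta=\nabla(g*\gamma)$, and $\overline M$ is the expected smoothed gradient outer product of \cite{YXKH} with unit bandwidth. We have $|\beta(\theta)|\le\sup|g|$. Independence of orthogonal Gaussian projections gives
\begin{equation}\label{eq:perp}
\E_\gamma[\Pi_W^\perp\phi_\theta(X)\mid\Pi_WX]=0\quad\text{for every subspace }W.
\end{equation}
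In particular, $\beta(\theta)\in\U$.

\begin{definition}[Model Classes]
For $0<\lambda\le1$, the class $\mathcal G(\lambda)$ consists of the conditional laws of $Y$ given $X$ that follow a $k$-index model with $|f|\le1$, $\E[Y^2\mid X]\le2$ and $\lambda_k(\overline M)\ge\lambda$. For $0<\alpha\le1$, the subclass $\mathcal G_\alpha(\lambda)$ also requires $|f(z)-f(z')|\le|z-z'|^\alpha$ for all $z,z'$.
\end{definition}

\subsection{Designs with Nearly Gaussian Marginals}

Let $P$ have a positive density $p$, and put $\rho=\gamma/p$. For a subspace $W$, let
\[
r_W:=\E_\gamma[(p/\gamma)(X)\mid\Pi_WX],
\]
the density of the marginal of $P$ on $W$ relative to the Gaussian marginal. Fix $K\ge1$, $0<\eta\le1$ and an integer $m\ge1$.

\begin{assumption}[Full Density Ratio]\label{as:K}
$\|\rho\|_4\le K$.
\end{assumption}

This is the moment condition of \cite{YXKH}: their $\mu_\rho=(\E_P\rho^5)^{1/5}$ satisfies $\mu_\rho^{5/4}=\|\rho\|_4$.

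\begin{assumption}[Marginals]\label{as:eta}
If $\dim W\le m$, then $\frac12\le r_W\le2$ and $\|r_W-1\|_2\le\eta$.
\end{assumption}

Let $\mathcal P_m(K,\eta)$ be the set of designs satisfying both assumptions. If $h$ depends only on a projection of dimension at most $m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:transfer}
|\E_Ph-\E_\gamma h|\le\eta\|h\|_2.
\end{equation}
Both of our hard designs are assembled as follows.

\begin{lemma}\label{lem:mix}
Suppose that under $P'$ we have $X=(X',X'')$, where $X''$ is standard Gaussian and every conditional law of $X'$ given $X''$ satisfies Assumption~\ref{as:eta}. Then
\[
K^{-1}\gamma+(1-K^{-1})P'\in\mathcal P_m(K,\eta).
\]
\end{lemma}

\begin{proof}
The mixture has $\rho\le K$. A subspace $W$ lies in the sum of its projection onto the $x'$-coordinates and the whole $x''$-space. The marginal ratio of $P'$ on this sum obeys the bounds of Assumption~\ref{as:eta}. Those bounds are preserved by conditional expectation and by averaging with the constant $1$.
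\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Minimax Error for Bounded Links}

Let $\mathcal R_n$ be the infimum of all $\varepsilon$ with the following property. For each $P\in\mathcal P_m(K,\eta)$ there is an estimator, which may depend on $P$, such that $\dist(\widehat\U,\U)\le\varepsilon$ with probability at least $3/4$ under every model in $\mathcal G(\lambda)$.

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $m\ge k+2$, then
\[
\mathcal R_n\le\frac{C}{\sqrt\lambda}\left(\sqrt{\frac dn}+\min\left\{\eta,\sqrt{\frac{Kd}n}\right\}\right).
\]
\item[(b)] Suppose $d\ge2k$, $m\le d-k$ and $\lambda\le c/m^2$. If $k\ge2$, suppose also $\lambda\le c\sigma^2/k^2$. Then
\[
\mathcal R_n\ge c\min\left\{1,\ \frac1{\sqrt\lambda}\left(\sqrt{\frac dn}+\min\left\{\frac\eta m,\sqrt{\frac{Kd}n}\right\}\right)\right\}.
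\]
This bound holds already for $C^\infty$ densities, $C^\infty$ links and responses $Y\in\{-1,1\}$.
\end{enumerate}
\end{theorem}

Since $\mathcal R_n\le1$, the two bounds match for fixed $m$. The hard instances satisfy all the distributional assumptions of \cite{YXKH}. Thus no estimator can have a prefactor smaller than a multiple of $\mu_\rho^{5/8}\sqrt{d/\lambda}$ uniformly over these designs, however small $\eta$ is.

\begin{remark}[Two Estimators Suffice]
Part (a) is attained by the better of two smoothed gradient estimators. One uses the weights $\rho$, and the other uses no weights. Part (b) says that no intermediate use of the design improves the order of the error. Part (a) does not use the pointwise bounds on $r_W$.
\end{remark}

\begin{remark}[All Proper Marginals]
Take $k=1$, $m=d-1$ and $\lambda=c\eta^2/d^2$. Every proper marginal of the design is then nearly Gaussian, yet $\mathcal R_n\ge c$ for all $n\le Kd/\lambda$. Without Assumption~\ref{as:K}, no sample size suffices uniformly, even in $\R^3$.
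\end{remark}

\subsection{Upper-bounds for H\"older Links}

The links behind Theorem~\ref{thm:main}(b) oscillate very rapidly. This is necessary: under any H\"older condition, an exhaustive search removes both $K$ and $\eta$.

\begin{proposition}[Exhaustive Search]\label{prop:search}
Let $m\ge2k$ and $P\in\mathcal P_m(K,\eta)$. There is an estimator that, under every model in $\mathcal G_\alpha(\lambda)$ and with probability at least $3/4$, satisfies
\[
\dist(\widehat\U,\U)\le C_{k,\alpha}\sqrt{\frac{d\log n}{\lambda n}}.
\]
\end{proposition}

This search examines exponentially many statistics. The estimator of \cite{YXKH} examines polynomially many. We formalize the distinction in the usual way.

\begin{definition}[SQ Estimators]
An \emph{SQ estimator with sample parameter $n$} knows $P$, may be randomized, and has unlimited computing power. It accesses the data only by adaptively submitting functions $\varphi(x,y)$ of finite variance. Each answer is within $\sqrt{\Var(\varphi)/n}$ of $\E\varphi(X,Y)$.
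\end{definition}

For $[0,1]$-valued queries, this oracle is at least as accurate as $\mathrm{VSTAT}(n)$ of \cite{FGRVX}. Each estimator in Theorem~\ref{thm:main}(a) can be run with $O_k(d/\lambda)$ queries. Iteration improves the unweighted one.

\begin{proposition}[Iterative Refinement]\label{prop:refine}
Let $m\ge2k+2$, $\eta\le c_k\sqrt\lambda$ and $P\in\mathcal P_m(K,\eta)$. There is an SQ estimator with $O_k(\lambda^{-1}d\log n)$ queries that, under every model in $\mathcal G_\alpha(\lambda)$ and with probability at least $3/4$, satisfies
\[
\dist(\widehat\U,\U)\le C_k\log n\,\sqrt{\frac d{\lambda n}}+\left(\frac{C_k\eta}{\sqrt\lambda}\right)^{1/(1-\alpha)}.
\]
For $\alpha=1$ the last term is absent. The same guarantee holds with $n$ samples in place of the oracle.
\end{proposition}

\subsection{Lower-bound for Statistical Query Estimators}

The exponent $1/(1-\alpha)$ above comes from the fixed point of one particular iteration. The next theorem shows that it is optimal.

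\begin{theorem}[Computational Error Floor]\label{thm:sq}
Let $k=1$, $m\ge1$ and $0<\alpha<1$. There is $C=C(m,\alpha)$ with the following property. Let $Q\ge2$, put $D=\lceil C\log(nQ/\eta)\rceil$, and suppose $d>D^2$. Then there exist a design $P\in\mathcal P_m(K,\eta)$ and a family of models in $\mathcal G_\alpha(1/100)$, all with the same $C^\infty$ link, such that every SQ estimator with sample parameter $n$ and at most $Q$ queries has
\[
\dist(\widehat\U,\U)\ge D^{-C}\min\left\{\eta^{1/(1-\alpha)},\sqrt{K/n}\right\}
\]
with probability at least $1/2$, for some model in the family and some valid oracle.
\end{theorem}

\begin{remark}[Size of the Gap]
Take $\eta=1/d$ and $K=n=Q=\lceil e^{c\sqrt d}\rceil$, with $c=c(m,\alpha)$ small and $m\ge2$. Exhaustive search then has error $e^{-\Omega(\sqrt d)}$, while SQ estimators have error at least $d^{-O(1)}$. A guarantee of the form $C_d\,n^{-1/2}$ over this class therefore needs $C_d\ge e^{\Omega(\sqrt d)}$ for SQ estimators. This is so although the design and link are both known and the signal strength is constant.
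\end{remark}

\begin{remark}[Scope]
The hard designs depend on $n$, as is usual in minimax arguments. Theorem~\ref{thm:sq} matches the term $\eta^{1/(1-\alpha)}$ up to logarithms, but it leaves a factor $\sqrt d$ open in the reweighting term. Both SQ results count queries rather than running time. In particular, Proposition~\ref{prop:refine} uses conditional expectations under the known design.
\end{remark}

\section{Analysis Overview}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}(a) (Upper-bound)}

Let $L=\lceil8\lambda^{-1}\log(20k)\rceil$, and draw $\theta_1,\dots,\theta_L$ independently from $\mathcal N(0,\sigma^2I_d)$. Let $\Phi(x)$ be the $d\times L$ matrix with columns $\Phi_j=L^{-1/2}\phi_{\theta_j}$. Put
\[
B:=\E_\gamma[g\Phi],\qquad\kappa_j:=\sup_{|v|=1}\|v^\T\Phi_j\|_4.
\]
Then $|B|\le1$ and $\col(B)\subseteq\U$. The matrix $BB^\T$ is the average smoothed gradient outer product of \cite{YXKH}.

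\begin{lemma}\label{lem:anchors}
With probability at least $0.9$, we have $\sum_j\kappa_j^2\le24^2$ and $\lambda_k(BB^\T)\ge\lambda/2$. On this event, if $|\widehat B-B|\le\sqrt\lambda/5$, the top-$k$ left singular space $\widehat V$ of $\widehat B$ satisfies
\begin{equation}\label{eq:perturb}
\dist(\widehat V,\U)\le2\lambda^{-1/2}\,|\Pi_\U^\perp(\widehat B-B)|.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $v$ and $Z\sim\mathcal N(0,1)$, we have $\|v^\T\phi_\theta\|_4^4=e^{6|\theta|^2}\E(Z+3v^\T\theta)^4$. Hence $\|v^\T\phi_\theta\|_4\le4e^{2|\theta|^2}$, and
\[
\E\sum_j\kappa_j^2\le16(1-8\sigma^2)^{-d/2}\le27.
\]
By Markov's inequality, the first claim fails with probability less than $0.05$.

The matrices $\beta(\theta_j)\beta(\theta_j)^\T$ act on $\U$ and have norm at most one. By the matrix Chernoff bound \cite{Tropp}, the second claim fails with probability at most $ke^{-L\lambda/8}\le0.05$.

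Finally, the $k$th singular value of $\widehat B$ is at least $\sqrt\lambda/2$. Every unit vector of $\widehat V$ therefore equals $\widehat By$ with $|y|\le2/\sqrt\lambda$. Since $\Pi_\U^\perp B=0$, this gives \eqref{eq:perturb}.
\end{proof}

In all upper-bound proofs we condition on this event. Since $\dist\le1$, the lemma gives $\dist(\widehat V,\U)\le5|\widehat B-B|/\sqrt\lambda$ for every $\widehat B$.

The sample mean of $\rho(X)Y\Phi(X)$ is unbiased for $B$, and
\[
\E|\rho Y\Phi|^2\le2\E_\gamma[\rho|\Phi|^2]\le2\|\rho\|_2\,d\sum_j\kappa_j^2\le CKd.
\]
Its error is thus at most $C\sqrt{Kd/n}$ with probability $0.9$.

Now consider the sample mean of $Y\Phi(X)$. The function $g\,v^\T\Phi_j$ depends only on the projection onto $\U+\spn(v,\theta_j)$. By \eqref{eq:transfer}, column $j$ has bias at most $\eta\kappa_j$. Applying \eqref{eq:transfer} also to the squared entries of $\Phi$, we obtain
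\begin{equation}\label{eq:plain}
|\E[Y\Phi]-B|\le24\eta,\qquad\E_P|\Phi|^2\le2d\sum_j\kappa_j^2\le Cd.
\end{equation}
The error is therefore at most $24\eta+C\sqrt{d/n}$ with probability $0.9$. Choosing the estimator with the smaller bound proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b) (Lower-bound)}

The next lemma, proved in Appendix~\ref{app:riesz}, provides the design. Its hypotheses place no limit on the number of factors. By a trigonometric polynomial we mean a finite combination of functions $e^{\mathrm i\xi^\T x}$ with real frequency vectors $\xi$.

\begin{lemma}[Marginals of a Riesz Product]\label{lem:riesz}
Let $d'>m$. Let $(\psi_j)$ be finitely many real trigonometric polynomials on $\R^{d'}$ with $\|\psi_j\|_\infty\le1/(20m)$ and $\|\psi_j\|_2\le\eta/(4m)$. Let the coordinates of the vectors $\zeta_j\in\R^{d'}$ be jointly algebraically independent over $\mathbb Q$. Put
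\[
w_t(x):=\prod_j\bigl(1+2\psi_j(x)\cos(t\zeta_j^\T x)\bigr),\qquad Z_t:=\E_\gamma w_t.
\]
Then $Z_t\to1$ as $t\to\infty$, and the density $\gamma w_t/Z_t$ satisfies Assumption~\ref{as:eta} for all large $t$.
\end{lemma}

We will give each candidate direction many nearly parallel copies, each with its own oscillating term. After averaging over the copies, the oscillating term cancels the dependence of the data on the direction.

\paragraph{Candidate directions}
Write $x=(x',x'')\in\R^{d'}\times\R^{k-1}$, where $d'=d-k+1>m$. Set
\begin{equation}\label{eq:delta}
a:=\sqrt{6\lambda},\qquad
\delta:=\min\left\{1,\ \frac\eta{16ma},\ \sqrt{\frac{K(d-k)}{20na^2}}\right\}.
\end{equation}
For small enough $c$, we have $a\le1/(160m)$. By a volume argument, the unit ball of $e_1^\perp\subset\R^{d'}$ contains $N\ge8^{d-k}$ points $y_i$ at mutual distance at least $1/8$. Let $v_i$ be the unit vector along $e_1+\delta y_i$. Then $|v_i-e_1|\le\delta$, and the sine of the angle between distinct $v_i$ is at least $\delta/16$. Define
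\[
\psi_i(x'):=4a\bigl(\sin x_1-\sin(v_i^\T x')\bigr).
\]
We have $\|\psi_i\|_\infty\le8a$ and $\|\psi_i\|_2\le4a\delta$, so the bounds required by Lemma~\ref{lem:riesz} hold.

\paragraph{Design and links}
Let $J=100\cdot4^n$. For $i\le N$ and $j\le J$, choose $\zeta_{ij}$ near $v_i$, with all coordinates algebraically independent. Apply Lemma~\ref{lem:riesz} with $\psi_{ij}=\psi_i$. By Lemma~\ref{lem:mix}, for large $t$ the density
\[
p(x)=\gamma(x)\bigl(K^{-1}+(1-K^{-1})w_t(x')/Z_t\bigr)
\]
belongs to $\mathcal P_m(K,\eta)$. In model $(i,j)$, let $Y\in\{-1,1\}$ have conditional mean
\[
g_{ij}(x)=a\sin\frac{\zeta_{ij}^\T x'}{|\zeta_{ij}|}+\frac14\cos(t\zeta_{ij}^\T x')+h(x''),
\qquad h(x''):=\frac1{4k}\sum_{l=1}^{k-1}\cos x''_l.
\]
The index space is $\spn(\zeta_{ij})\oplus\R^{k-1}$.

We check the signal strength. Put $\omega=t|\zeta_{ij}|$. In index coordinates, the smoothed gradient at $z\sim\mathcal N(0,\sigma^2I_k)$ has first entry
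\[
ae^{-1/2}\cos z_1-\tfrac\omega4e^{-\omega^2/2}\sin(\omega z_1)
\]
and remaining entries $-e^{-1/2}\sin(z_l)/(4k)$. By symmetry its second moment matrix is diagonal. The first diagonal entry is at least $a^2/(2e)\ge\lambda$, and the others are at least $\sigma^2/(32ek^2)\ge\lambda$. Hence every model lies in $\mathcal G(\lambda)$.

Draw $(i,j)$ uniformly. When the $\zeta_{ij}$ are close enough to $v_i$, an estimate within $\delta/40$ of the index space determines $i$. The largest possible probability of identifying $i$ is
\begin{equation}\label{eq:bayes}
\frac1N\sum_{y\in\{-1,1\}^n}\E_{\gamma^{\otimes n}}\left[\prod_{l=1}^n\frac{p(X_l)}{\gamma(X_l)}\cdot\max_i\frac1J\sum_{j=1}^J\prod_{l=1}^n\frac{1+y_lg_{ij}(X_l)}2\right].
\end{equation}
We show that this can be made smaller than $1/2$.

\paragraph{A limit experiment}
Keep $n,N,J$ fixed. Along a sequence, let $\zeta_{ij}\to v_i$ and let $t\to\infty$ so fast that the design remains admissible, $Z_t\to1$, and $t|\sum\nu_{ij}\zeta_{ij}|\to\infty$ for each nonzero integer array $\nu$. A diagonal choice achieves this, since none of these sums vanishes.

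By computing characteristic functions, we see that under $\gamma$ the pair $(X,(t\zeta_{ij}^\T X'\bmod2\pi)_{ij})$ converges in law to a Gaussian vector together with independent uniform angles. Up to an error tending to zero in $L^1(\gamma^{\otimes n})$, the integrand in \eqref{eq:bayes} is a fixed bounded continuous function of $n$ such pairs. Therefore \eqref{eq:bayes} converges to the optimal success probability for $n$ independent copies of the following observation $(X,\Theta,Y)$.

Draw $X\sim\gamma$ and an independent $I\sim\mathrm{Bernoulli}(1/K)$. Given $(X,I)$, draw independent angles $\Theta_{ij}$ whose densities relative to the uniform law are $1+2(1-I)\psi_i(X')\cos\vartheta$. In model $(i,j)$, the response has conditional mean
\[
a\sin(v_i^\T X')+\tfrac14\cos\Theta_{ij}+h(X'').
\]
We also reveal $I$, which can only help the estimator.

\paragraph{Averaging over copies}
Since $\E[\cos\Theta_{ij}\mid X,I]=(1-I)\psi_i(X')$, the mean of $Y$ given $(X,I)$ is
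\[
\bar g_i(X,I)=h(X'')+\begin{cases}a\sin(v_i^\T X'),&I=1,\\ a\sin(e_1^\T X'),&I=0.\end{cases}
\]
When $I=0$, this does not depend on $i$.

Let $\mathbb P_i$ be the law of the $n$ observations in the limit experiment, averaged over $j$. Let $\mathbb P_i^*$ have the same law of $(X,I,\Theta)$, but independent responses with conditional means $\bar g_i(X,I)$. Fix $y\in\{-1,1\}^n$ and condition on all $(X_l,I_l)$. The $J$ likelihoods of $y$, one for each $j$, are then i.i.d.\ in $[0,1]$. Their common mean is the likelihood of $y$ under $\mathbb P_i^*$. Summing over $y$ gives
\[
\mathrm{TV}(\mathbb P_i,\mathbb P_i^*)\le2^nJ^{-1/2}=0.1.
\]

Define $\mathbb P_0^*$ in the same way, with conditional mean $h(X'')+a\sin(e_1^\T X')$ for both values of $I$. Two laws on $\{-1,1\}$ with means $\mu,\mu_0$ have divergence at most $(\mu-\mu_0)^2/(1-\mu_0^2)$. Thus
\[
\mathrm{KL}(\mathbb P_i^*\,\|\,\mathbb P_0^*)\le\frac{2na^2\delta^2}K\le\frac{d-k}{10}.
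\]
By Fano's inequality, the limit of \eqref{eq:bayes} is at most
\[
0.1+\frac{(d-k)/10+\log2}{(d-k)\log8}<\frac12.
\]
Some design in the sequence therefore witnesses $\mathcal R_n\ge\delta/40$.

Finally, repeat the argument with $K=1$. The design is then $\gamma$, which lies in every class $\mathcal P_m(K,\eta)$, so the middle term of \eqref{eq:delta} can be dropped. This gives $\mathcal R_n\ge c\min\{1,\sqrt{d/(\lambda n)}\}$. Since $d-k\ge d/2$, the two bounds together prove (b). \qed

\subsection{Proofs of Propositions~\ref{prop:search} and~\ref{prop:refine} (H\"older Links)}

For a $k$-dimensional subspace $V$, put $g_V=g\circ\Pi_V$. Since $|g(x)-g_V(x)|\le|U^\T\Pi_V^\perp x|^\alpha$,
\begin{equation}\label{eq:holder}
\|g-g_V\|_4\le2\sqrt k\,\dist(V,\U)^\alpha.
\end{equation}
For functions of the projection onto $\U+V$, Assumption~\ref{as:eta} makes the $L^p(P)$ and $L^p(\gamma)$ norms comparable.

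\begin{proof}[Proof of Proposition~\ref{prop:search}]
Take an $n^{-1/(2\alpha)}$-net $\mathcal V$ of the $k$-dimensional subspaces, with $\log|\mathcal V|\le C_{k,\alpha}d\log n$. Let $V^*\in\mathcal V$ be nearest to $\U$. For $W=V+V'$ with $V,V'\in\mathcal V$, define
\[
\Phi_W:=\E_\gamma[\Phi\mid\Pi_WX]/r_W.
\]
By \eqref{eq:perp} its columns lie in $W$, so $\E_P|\Phi_W|^2\le4k\sum_j\kappa_j^2\le Ck$. If $V^*\subseteq W$, then $\E_P[g_{V^*}\Phi_W]=\E_\gamma[g_{V^*}\Phi]$. The Cauchy--Schwarz inequality and \eqref{eq:holder} then give $|\E[Y\Phi_W]-B|\le C_kn^{-1/2}$.

For i.i.d.\ vectors $Z_1,\dots,Z_n$ in a Euclidean space and $1\le u\le cn$, the median-of-means estimator has error at most $C\sqrt{u\,\E|Z_1|^2/n}$ with probability at least $1-e^{-u}$ \cite{Minsker,HS}. Apply it to $Y\Phi_W$ with $u=\log(10|\mathcal V|)$, and call the result $\widehat B_W$. (If $u>cn$, the proposition is trivial.) With probability $0.9$,
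\[
|\widehat B_{V^*+V}-B|\le\varepsilon:=C_{k,\alpha}\sqrt{d\log n/n}\qquad\text{for all }V\in\mathcal V.
\]

Let $\widehat\U$ minimize $S(V):=\max_{V'\in\mathcal V}|\Pi_V^\perp\widehat B_{V+V'}|$ over $\mathcal V$. We have $S(V^*)\le\varepsilon+n^{-1/2}$. Taking $V'=V^*$ in the definition of $S(\widehat\U)$ gives
\[
\sqrt{\lambda/2}\,\dist(\widehat\U,\U)\le|\Pi_{\widehat\U}^\perp B|\le S(\widehat\U)+\varepsilon\le2\varepsilon+n^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Given $V$, put $\Psi_V:=\Pi_V^\perp(\Phi-\E_P[\Phi\mid\Pi_VX])$ and $\bar g:=\E_P[g\mid\Pi_VX]$. Then
\[
\E[Y\Psi_V]=\E_P[(g-\bar g)\Pi_V^\perp\Phi],\qquad\Pi_V^\perp B=\E_\gamma[(g-\bar g)\Pi_V^\perp\Phi],
\]
where the second identity uses \eqref{eq:perp}. Conditional expectation is a contraction on $L^4(P)$, so $\|g-\bar g\|_4\le C\|g-g_V\|_4$. Applying \eqref{eq:transfer} on the subspaces $\U+V+\spn(v,\theta_j)$, and then \eqref{eq:holder}, yields
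\begin{equation}\label{eq:step}
|\E[Y\Psi_V]-\Pi_V^\perp B|\le C_k\eta\dist(V,\U)^\alpha.
\end{equation}
Also $\E|Y\Psi_V|^2\le Cd$ by \eqref{eq:plain}.

Let $T=\lceil\log_2n\rceil$, and let $\widehat B_0$ estimate $\E[Y\Phi]$. For $t=1,\dots,T$, let $\widehat B_t$ be $\Pi_{V_{t-1}}\widehat B_0$ plus an estimate of $\E[Y\Psi_{V_{t-1}}]$. Here $V_t$ denotes the top-$k$ left singular space of $\widehat B_t$. Each mean is estimated by querying its entries, or by averaging a fresh batch of $\lfloor n/(T+1)\rfloor$ samples. With probability $0.9$, all $T+1$ errors are at most $\varepsilon=CT\sqrt{d/n}$. We may assume $\varepsilon\le\sqrt\lambda/20$, since otherwise the claim is trivial.

For small $c_k$, \eqref{eq:plain} and \eqref{eq:step} give $|\widehat B_0-B|\le\sqrt\lambda/8$ and $|\widehat B_t-B|\le\sqrt\lambda/5$. Write $\delta_t=\dist(V_t,\U)$. Since $\|\Pi_\U^\perp\Pi_{V_{t-1}}\|_{\op}=\delta_{t-1}$, inequality \eqref{eq:perturb} gives
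\[
\delta_t\le\tfrac14\delta_{t-1}+A\delta_{t-1}^\alpha+2\varepsilon/\sqrt\lambda,\qquad A:=C_k\eta/\sqrt\lambda\le\tfrac14.
\]
For $\alpha<1$ we have $A\delta^\alpha\le\frac14\delta+\frac14(4A)^{1/(1-\alpha)}$. For $\alpha=1$ this holds without the last term. Iterating $T$ times proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq} (Computational Error Floor)}

We construct exponentially many models that an SQ estimator cannot distinguish from a single staircase function of $x_1$. The three lemmas below are proved in Appendix~\ref{app:sq}.

\paragraph{Parameters}
By taking $C$ large, we may assume that $D$ is large in terms of $m$ and that $nQ/\eta\le2^{D/4}$. Choose a prime $q\in[D^3,2D^3]$. Let $\ell$ be the least integer with $\epsilon:=q^{-\ell}\le\eta q^{-m-1}$, so that $\epsilon\ge\eta q^{-m-2}$. Put
\begin{equation}\label{eq:params}
\delta:=\min\left\{(\epsilon/D^4)^{1/(1-\alpha)},\ D^{-1}\sqrt{K/n}\right\},\qquad\Delta:=D\delta,\qquad\Omega:=D^2/\delta.
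\end{equation}
Note that $\Delta\le\epsilon/D^3$. We use the coordinate $x_1$ and $D^2$ further coordinates, arranged as a matrix $x'\in\R^{D\times D}$. Any remaining coordinates are independent standard Gaussians.

Let $j(x_1)$ be the integer nearest to $x_1/\Delta$, and let $b(x_1)\in\{0,1\}$ be its parity. Set $c_0=0$, $c_1=\lfloor q/3\rfloor/q$ and $c_2=2c_1$. These three points are at least $1/4$ apart on $\R/\Z$.

\paragraph{The design}
On the torus $\mathbb T=(\R/\Z)^{D\times D}$, let $w$ be the density of
\begin{equation}\label{eq:Theta}
\Theta=q^{-1}A_1A_2^\T+D^{-2}G\pmod1.
\end{equation}
Here $A_1,A_2$ are uniform in $\{0,\dots,q-1\}^{D\times\ell}$, the matrix $G$ has standard Gaussian entries, and all three are independent. Define
\[
\vartheta(x):=Dx'+(\Omega x_1-c_{b(x_1)})\,e_1e_1^\T.
\]
Under $P'$, let $X_1$ be standard Gaussian, and let $X'$ have conditional density $\gamma(x')w(\vartheta(x))/Z(x_1)$, where $Z(x_1)$ normalizes. Put $P=K^{-1}\gamma+(1-K^{-1})P'$.

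\begin{lemma}[Marginals]\label{lem:design}
For every $x_1$, we have $|Z(x_1)-1|\le\eta/10$, and the conditional law of $X'$ under $P'$ satisfies $|r_W-1|\le\eta/4$ whenever $\dim W\le m$.
\end{lemma}

By Lemma~\ref{lem:mix}, $P\in\mathcal P_m(K,\eta)$.

\paragraph{The link}
Fix a smooth $1$-periodic function $\chi$ with values in $[0,1]$. Let it equal $1$ within $1/16$ of $\Z$ and vanish at distance at least $1/8$ from $\Z$. For $b\in\{0,1\}$, put
\[
H_b(t):=\chi(t-c_b)-\chi(t-c_2).
\]
Let $S_b(z)=\sin(\Delta j)$, where $j$ is the integer of parity $b$ nearest to $z/\Delta$. Then $|S_b-\sin|\le\Delta$. With $\gamma_\delta$ the density of $\mathcal N(0,\delta^2)$, define
\[
F_0:=\sin*\gamma_\delta=e^{-\delta^2/2}\sin,\qquad R_b:=(S_b-\sin)*\gamma_\delta,
\]
\[
F(z):=F_0(z)+\frac1\epsilon\sum_{b=0}^1R_b(z)H_b(\Omega z).
\]

The models are indexed by the $2^{D-1}$ vectors $s\in\{-1,1\}^D$ with $s_1=1$. In model $s$, the response $Y\in\{-1,1\}$ has conditional mean
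\[
g_s(x):=\tfrac14F(z_s),\qquad z_s:=x_1+\delta\,s^\T x's/D.
\]
The index is the unit vector $u_s=(1,\delta ss^\T/D)/\sqrt{1+\delta^2}$, and the link is $f(t)=\frac14F(\sqrt{1+\delta^2}\,t)$. The definitions are arranged so that
\begin{equation}\label{eq:phase}
\Omega z_s=c_{b(x_1)}+s^\T\vartheta(x)s.
\end{equation}
For $s\ne s'$ we have $|s^\T s'|\le D-2$, and hence
\begin{equation}\label{eq:sep}
\dist(\spn u_s,\spn u_{s'})^2\ge1-u_s^\T u_{s'}\ge\delta^2/D.
\end{equation}

\begin{lemma}[Regularity]\label{lem:link}
We have $|f|\le1/2$, and every model $s$ belongs to $\mathcal G_\alpha(1/100)$.
\end{lemma}

\paragraph{Comparison with a staircase}
The reference model has the same design, a binary response, and conditional mean $g_0(x)=\frac14\sin(\Delta j(x_1))$. Draw $X\sim P$ together with the indicator $I$ of the Gaussian component.

\begin{lemma}[Near Orthogonality]\label{lem:orth}
We can write $4(g_s-g_0)(X)=T_s+E_s$, where $T_s$ and $E_s$ are functions of $(X,I)$ with
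\[
\E E_s^2\le2/n,\qquad|T_s|\le1,\qquad|\E T_sT_{s'}|\le2^{-D}\quad(s\ne s').
\]
\end{lemma}

Write a query as $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$, and let $v^2=\E_P\varphi_1^2$. Conditioning on $X$ shows that $\Var_s(\varphi)\ge\frac34v^2$. The Gram matrix of the $T_s$ has operator norm at most $2$, so
\[
\sum_s(\E\varphi_1T_s)^2\le2v^2.
\]
This use of Bessel's inequality follows \cite{Sz}. For all but at most $2n$ values of $s$, we get $|\E\varphi_1T_s|\le v/\sqrt n$, and then
\[
|\E_s\varphi-\E_0\varphi|=\tfrac14|\E\varphi_1(T_s+E_s)|\le\frac{1+\sqrt2}4\cdot\frac v{\sqrt n}\le\sqrt{\Var_s(\varphi)/n}.
\]

Let the oracle answer $\E_0\varphi$ whenever this is valid, and $\E_s\varphi$ otherwise. Fix the internal randomness of the estimator, and consider the queries that it makes when all answers come from the reference model. For all but $2nQ$ values of $s$, it receives exactly these answers and so returns the same output. By \eqref{eq:sep}, that output is at distance less than $\delta/(2\sqrt D)$ from at most one index space.

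For uniformly random $s$, the error is therefore below $\delta/(2\sqrt D)$ with probability at most $(2nQ+1)2^{1-D}\le1/2$. The same bound must hold for some fixed $s$. The theorem now follows from \eqref{eq:params} and $\epsilon\ge\eta(2D^3)^{-m-2}$. \qed

\appendix

\section{Marginals of Riesz Products}\label{app:riesz}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
Let $M$ be the number of factors. For $\nu\in\{-1,0,1\}^M$, write $\zeta(\nu)=\sum_j\nu_j\zeta_j$ and $\psi^\nu=\prod_j\psi_j^{|\nu_j|}$. Then
\[
w_t(x)=\sum_\nu\psi^\nu(x)\,e^{\mathrm it\zeta(\nu)^\T x}.
\]

Suppose $\nu^1,\dots,\nu^l$ are linearly independent and $l\le d'$. Any $l\times l$ minor of $[\zeta(\nu^1),\dots,\zeta(\nu^l)]$ is a nonzero integer polynomial in the coordinates of the $\zeta_j$, so it does not vanish. Thus the vectors $\zeta(\nu^i)$ are linearly independent. In particular, $\zeta(\nu)\ne0$ for $\nu\ne0$.

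There are finitely many such tuples with $l=m+1$, so their least singular values are bounded away from zero. Hence there is $\tau>0$ such that, for every $W$ with $\dim W\le m$, the set
\[
\mathcal S_W:=\{\nu\in\{-1,0,1\}^M:|\Pi_W^\perp\zeta(\nu)|<\tau\}
\]
spans a space of dimension at most $m$.

For every frequency $\xi$,
\begin{equation}\label{eq:char}
\bigl|\E_\gamma[e^{\mathrm i\xi^\T X}\mid\Pi_WX]\bigr|=e^{-|\Pi_W^\perp\xi|^2/2}.
\end{equation}
Each $\psi^\nu$ is a fixed trigonometric polynomial. The terms with $\nu\notin\mathcal S_W$ therefore contribute $o(1)$ to $\E_\gamma[w_t\mid\Pi_WX]$ as $t\to\infty$, uniformly in $W$ and $X$. The same calculation with $W=\{0\}$ shows that $Z_t\to1$.

To bound the remaining terms, choose a set $\mathcal J$ of at most $m$ coordinates such that restriction to $\mathcal J$ is injective on the span of $\mathcal S_W$. The nonzero elements of $\mathcal S_W$ have distinct nonzero restrictions. Since $|\psi_j|\le1/(20m)$,
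\[
\sum_{\nu\in\mathcal S_W\setminus\{0\}}|\psi^\nu|\le\prod_{j\in\mathcal J}(1+2|\psi_j|)-1\le3\sum_{j\in\mathcal J}|\psi_j|.
\]
It follows that, uniformly in $W$ and $X$,
\[
|r_W-1|\le3\sum_{j\in\mathcal J}\E_\gamma\bigl[|\psi_j|\bigm|\Pi_WX\bigr]+o(1).
\]
The right side is at most $0.15+o(1)$ pointwise, and at most $3\eta/4+o(1)$ in $L^2(\gamma)$.
\end{proof}

\section{Properties of the Finite Field Construction}\label{app:sq}

Here $\nu$ ranges over $\Z^{D\times D}$. We repeatedly use the following bound, valid for large $D$:
\begin{equation}\label{eq:theta}
\sum_{\nu\ne0}e^{-2D^2|\nu|^2}\le(1+3e^{-2D^2})^{D^2}-1\le e^{-D^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
For independent uniform $a,a'\in\mathbb F_q^D$, we have $\E e^{2\pi\mathrm i\,a^\T\nu a'/q}=\Pr(\nu a'=0)=q^{-\rank(\nu\bmod q)}$. By \eqref{eq:Theta}, the Fourier coefficients of $w$ are therefore
\[
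\widehat w(\nu)=\epsilon^{\rank(\nu\bmod q)}\,e^{-2\pi^2|\nu|^2/D^4}.
\]
Expanding $w$ and using \eqref{eq:char}, we get
\[
|Z(x_1)r_W-1|\le\sum_{\nu\ne0}\widehat w(\nu)\,e^{-2\pi^2D^2|\Pi_W^\perp\nu|^2}.
\]
Since $q\ge D^3$, the multiples of $q$ contribute at most $e^{-D^2}$ by \eqref{eq:theta}. The other terms contribute at most $\epsilon\Sigma$, where
\[
\Sigma:=\sum_\nu\exp\bigl(-2\pi^2|\nu|^2/D^4-2\pi^2D^2|\Pi_W^\perp\nu|^2\bigr).
\]

Let $\Gamma$ be a cubic lattice in $W$ with spacing $1/(D\sqrt m)$. Each $\Pi_W\nu$ is within $1/(2D)$ of some $y\in\Gamma$. For this $y$,
\[
D^2|\nu-y|^2\le D^2|\Pi_W^\perp\nu|^2+\tfrac14,\qquad|y|^2\le2|\nu|^2+1.
\]
Consequently
\[
\Sigma\le C\sum_{y\in\Gamma}e^{-\pi^2|y|^2/D^4}\sum_\nu e^{-2\pi^2D^2|\nu-y|^2}.
\]
As a function of $y$, the inner sum has positive Fourier coefficients. It is thus largest at $y=0$, where it is at most $2$ by \eqref{eq:theta}. The remaining sum over $\Gamma$ is at most $C_mD^{3m}\le C_mq^m$. Altogether,
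\[
|Z(x_1)r_W-1|\le C_m\eta/q+e^{-D^2}\le\eta/10.
\]
Taking $W=\{0\}$ gives the bound on $Z(x_1)$, and the bound on $r_W$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Put $F_1=F-F_0$. We have $|R_b|\le\Delta$ and $|R_b'|\le\Delta/\delta\le\Omega\Delta$. Hence
\[
|F_1|\le2\Delta/\epsilon\le2/D^3,\qquad|F_1'|\le C\Omega\Delta/\epsilon.
\]
By interpolation, the $\alpha$-H\"older constant of $F_1$ is at most
\[
C\Omega^\alpha\Delta/\epsilon\le CD^3\delta^{1-\alpha}/\epsilon\le C/D.
\]
The H\"older constant of $\sin$ is at most $2$. For large $D$ it follows that $|f|\le1/2$ and that $f$ has H\"older constant at most $1$.

Put $\kappa=\sqrt{1+\delta^2}$. The smoothed derivative of $f$ at $t$ differs from $\frac\kappa4e^{-(\delta^2+\kappa^2)/2}\cos(\kappa t)$ by at most $\sup|F_1|$. For centered Gaussian $t$, we have $\E\cos^2(\kappa t)\ge1/2$. Therefore, for large $D$,
\[
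\sqrt{\lambda_1(\overline M)}\ge\frac1{4\sqrt{2e}}-\frac C{D^3}\ge\frac1{10}.\qedhere
\]
\end{proof}

The last proof needs the fact that slowly varying functions of $x'$ are almost independent of its fine digits.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $h$ be entire on $\mathbb C^{D\times D}$ with $|h(x+\mathrm iy)|\le e^{|y|^2}$, and let $\Psi$ be smooth on $\mathbb T$. For every $\vartheta_0\in\mathbb T$,
\[
\bigl|\E_\gamma[h(X')\Psi(DX'+\vartheta_0)]\bigr|\le\Bigl|\int_{\mathbb T}\Psi\Bigr|+e^{-D^2}\int_{\mathbb T}|\Psi|.
\]
\end{lemma}

\begin{proof}
Shifting the contour of integration by $\mathrm i\xi/3$ gives $|\E_\gamma[h(X')e^{\mathrm i\langle\xi,X'\rangle}]|\le e^{-|\xi|^2/6}$. Expand $\Psi$ in its Fourier series, take $\xi=2\pi D\nu$, and apply \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Let $\tau_b=(1-I)\,\epsilon\,\mathbf 1\{b=b(X_1)\}$, and define
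\begin{align*}
T_s&:=\epsilon^{-1}\sum_{b=0}^1R_b(z_s)\bigl(H_b(\Omega z_s)-\tau_b\bigr),\\
E_s&:=F_0(z_s)+(1-I)R_{b(X_1)}(z_s)-\sin(\Delta j(X_1)).
\end{align*}
Their sum is $4(g_s-g_0)$, and $|T_s|\le4\Delta/\epsilon\le1$.

\emph{The remainder.} Given $I=1$, the variable $z_s-X_1$ is $\mathcal N(0,\delta^2)$. The conditional $L^2$ norm of $E_s$ is then at most $\delta^2/2+\delta+\Delta/2\le\Delta$.

Given $I=0$, we have $E_s=(S_{b(X_1)}*\gamma_\delta)(z_s)-\sin(\Delta j(X_1))$. Moreover, $S_{b(X_1)}(z)=\sin(\Delta j(X_1))$ whenever $|z-X_1|<\Delta/2$. Let $G_0$ be an independent standard normal variable. By Lemma~\ref{lem:design}, the density of $s^\T X's/D$ is at most twice the standard normal density, so
\[
\E[E_s^2\mid I=0]\le4\Pr\bigl(|s^\T X's/D+G_0|\ge D/2\bigm|I=0\bigr)\le16e^{-D^2/16}.
\]
Hence $\E E_s^2\le\Delta^2/K+16e^{-D^2/16}\le2/n$.

\emph{Correlations.} Fix $s\ne s'$ and condition on $(I,X_1)$. Let $w_0=w$, $w_1=1$ and $c_*=c_{b(X_1)}$. For $b,b'\in\{0,1\}$, put
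\begin{align*}
h(x')&:=\Delta^{-2}R_b(z_s)R_{b'}(z_{s'}),\\
\Psi(\vartheta)&:=w_I(\vartheta)\bigl(H_b(c_*+s^\T\vartheta s)-\tau_b\bigr)\bigl(H_{b'}(c_*+s'^\T\vartheta s')-\tau_{b'}\bigr).
\end{align*}
By \eqref{eq:phase}, the conditional mean of $T_sT_{s'}$ is a sum of four terms $\E_\gamma[h(X')\Psi(\vartheta(X))]$, each multiplied by a factor of at most $2(\Delta/\epsilon)^2\le1$. Since $R_b$ is a Gaussian convolution, $|R_b(z+\mathrm iy)|\le\Delta e^{y^2/(2\delta^2)}$. Thus $h$ satisfies the hypothesis of Lemma~\ref{lem:decouple}. Also $\int|\Psi|\le4$. It remains to bound $\int\Psi$.

Suppose $I=1$. The integer matrices $ss^\T$ and $s's'^\T$ are linearly independent. For uniform $\vartheta$, the two phases are therefore independent and uniform on $\R/\Z$. Each $H_b$ has mean zero, so $\int\Psi=0$.

Suppose $I=0$. Use the representation \eqref{eq:Theta} and condition on $G$. The vectors $s,s'$ are linearly independent over $\mathbb F_q$, so $s^\T A_1A_2^\T s$ and $s'^\T A_1A_2^\T s'$ are independent modulo $q$. The first of these is $0$ when $A_1^\T s=0$, an event of probability $\epsilon$, and is uniform otherwise. Since $c_b-c_2\in q^{-1}\Z$, we have $\sum_{l=0}^{q-1}H_b(t+l/q)=0$ for every $t$. It follows that
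\[
\E[H_b(c_*+s^\T\Theta s)\mid G]=\epsilon\,H_b(c_*+s^\T Gs/D^2).
\]
The right side equals $\tau_b$ whenever $|s^\T Gs|/D^2\le1/16$. On that event, the product of the two centered factors has conditional mean zero. The variable $s^\T Gs/D^2$ is $\mathcal N(0,D^{-2})$, so the event fails with probability at most $2e^{-D^2/512}$. Hence $|\int\Psi|\le8e^{-D^2/512}$.

Lemma~\ref{lem:decouple} now gives $|\E T_sT_{s'}|\le4(8e^{-D^2/512}+4e^{-D^2})\le2^{-D}$ for large $D$.
\end{proof}

\end{document}
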